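\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem*{theorem*}{Theorem}

\title{Joint Transfers in Coalitional Blotto Games\\ via the Intermediate Value Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two players who face the same adversary may be able to help each other by redistributing their budgets and battlefields. When can they do so in a way that leaves both strictly better off? Shah and Marden proved that in the coalitional Blotto game, with General Lotto payoffs and divisible budgets and battlefields, such a joint transfer exists for almost all parameters. Their proof starts from the closed form of the adversary's best response and compares payoff gradients regime by regime. We give a short proof that needs no formula for the best response and no division into regimes. It uses one convex function of one variable and the intermediate value theorem. It also determines the exceptional set exactly: a mutually beneficial joint transfer, not necessarily a small one, exists if and only if the two players have different ratios of valuation to budget.
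\end{abstract}

\section{Introduction}

An alliance between self-interested agents is viable only if every member gains from it. Raising the members' combined payoff is not enough when winnings cannot be shared afterwards, since an opponent who observes the alliance may respond by concentrating on one of them.

The coalitional Colonel Blotto game of Kovenock and Roberson \cite{KR12} is a basic model of this situation. Two players compete on separate sets of battlefields against one adversary, who divides a fixed budget between the two fronts. Kovenock and Roberson determined when a gift of budget from one player to the other benefits both. On a set of games of positive measure, no gift does. Shah and Marden \cite{SM24} then introduced \emph{joint transfers}, which move battlefields as well as budget, and proved that a mutually beneficial joint transfer exists outside a set of measure zero.

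Their proof imports from \cite{KR12} the adversary's best response, which has four regimes up to symmetry. In three of these it computes the gradients of both payoffs and solves for the parameters at which the gradients vanish or point in opposite directions. It then discards those parameters, the fourth regime, and the boundaries between regimes. The 2026 extended version \cite[Theorem 1(d)]{SM26} relies on the same argument, and we know of no other proof. This leads us to ask:

\begin{quote}
Can one see that both players stand to gain without working out what the adversary will do?
\end{quote}

We show that one can. Call a game \emph{balanced} if the players have the same ratio of valuation to budget. For given totals of budget and valuation, the combined payoff is largest exactly at the balanced games, and these form a line segment. We travel along a parallel segment, close enough that the combined payoff stays above its initial value. At one end Player 1 has almost nothing, and at the other end Player 2 has almost nothing. Somewhere in between their gains are equal, and hence both positive. This proves the theorem of \cite{SM24}, and sharpens it by showing that the balanced games are the only exceptions.

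The ingredients have precedents. That balancing the game maximizes the combined payoff goes back to \cite{KR12}; see also \cite[Section IV]{SPM24} and \cite[Theorem 2]{SM26}. Uniqueness of the best response in unbalanced games follows from the formulas of \cite{KR12} and is noted in \cite{HSM26}. Those treatments rest on the explicit best response, whereas we prove each fact directly in a few lines. Sliding a dividing point until two parties fare equally is a familiar device in fair division \cite{DS61,J02}. Our contribution is to use this device to turn a collective gain into a mutual one.

\section{Model}

We recall the model of \cite{SM24}, in notation that treats both branches of the payoff formula at once.

\subsection{Standard Colonel Blotto Game}

Suppose that a player with budget $x>0$ faces an adversary with budget $y\ge 0$ on battlefields of total valuation $\phi$. The player receives $\phi\,p(y/x)$ and the adversary receives the rest of $\phi$, where
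\begin{equation}\label{eq:p}
p(t)=\begin{cases}1-t/2 & 0\le t\le 1,\\ 1/(2t) & t\ge 1,\end{cases}
\qquad\text{so that}\qquad
p'(t)=-\frac{1}{2\max\{1,t\}^{2}}.
\end{equation}
These are the equilibrium payoffs of the General Lotto game \cite{KR21}. As in \cite{SM24}, they are part of the model. The function $p$ is continuously differentiable, convex and strictly decreasing, with values in $(0,1]$.

\subsection{Coalitional Colonel Blotto Game}

\paragraph{Stage 0.} A game is a tuple $G=(\phi_1,\phi_2,X_1,X_2)\in\mathcal G=\mathbb R_{>0}^4$. Player $i$ has budget $X_i$ and battlefields of total valuation $\phi_i$, and the adversary has budget $1$. We call $G$ \emph{balanced} if $\phi_1/X_1=\phi_2/X_2$, and \emph{unbalanced} otherwise.

\paragraph{Stage 1.} The players choose a joint transfer\footnote{The range of $\tau^b$ is misprinted as $(-X_1,X_2)$ in \cite{SM24}, which would permit negative budgets. We use the intended range, as given in \cite[Definition 1]{SM26}.} $\tau=(\tau^b,\tau^v)\in(-X_2,X_1)\times(-\phi_2,\phi_1)$, which replaces $G$ by
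\[
\overline G=(\overline\phi_1,\overline\phi_2,\overline X_1,\overline X_2)
=(\phi_1-\tau^v,\ \phi_2+\tau^v,\ X_1-\tau^b,\ X_2+\tau^b).
\]
Thus they can reach exactly those games in $\mathcal G$ with the same totals $\Phi=\phi_1+\phi_2$ and $X=X_1+X_2$.

\paragraph{Stage 2.} The adversary observes $\overline G$ and divides its budget. It wins whatever the players do not, so it minimizes their combined payoff. Since $p$ is strictly decreasing, it spends everything, say $a$ against Player 1 and $1-a$ against Player 2. A \emph{best response} in $\overline G$ is therefore a minimizer of $W_{\overline G}$ on $[0,1]$, where for any game $G$ we define
\begin{equation}\label{eq:W}
W_G(a)=\phi_1\,p\!\left(\frac{a}{X_1}\right)+\phi_2\,p\!\left(\frac{1-a}{X_2}\right).
\end{equation}
This function is convex, with derivative
\begin{equation}\label{eq:dW}
W_G'(a)=\frac{\phi_1}{X_1}\,p'\!\left(\frac{a}{X_1}\right)-\frac{\phi_2}{X_2}\,p'\!\left(\frac{1-a}{X_2}\right).
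\end{equation}
If there are several best responses, the adversary may choose among them by any rule.

\paragraph{Stage 3.} The players receive $u_1(G,\tau)=\overline\phi_1\,p(a/\overline X_1)$ and $u_2(G,\tau)=\overline\phi_2\,p((1-a)/\overline X_2)$. These payoffs are positive and sum to $\min W_{\overline G}$. The transfer $\tau$ is \emph{mutually beneficial} if $u_i(G,\tau)>u_i(G,0)$ for both $i=1$ and $i=2$.

\subsection{Numerical Example}

Two examples, neither of which is needed for the proof, explain the shape of the argument.

The first shows why the players should not simply move to a balanced game. In $H^1=(3,2,1,1)$ we have $W_{H^1}(a)=4-a/2$, so the best response is $a=1$ and the payoffs are $(3/2,\,2)$. Moving to the balanced game $(9/4,\,11/4,\,9/10,\,11/10)$ raises the combined payoff from $7/2$ to $15/4$. However, every $a\in[0,9/10]$ is then a best response. The choice $a=9/10$ leaves Player 1 with $9/8$, and the choice $a=0$ leaves Player 2 with $3/2$, so either player may lose.

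The second shows why small transfers do not always suffice. In $H^2=(8,\,1,\,5/12,\,5/24)$, the derivative \eqref{eq:dW} vanishes at $a=5/6$, and the payoffs are $(2,\,3/5)$. This game lies in the set $\mathcal Z_0^2$ that the proof in \cite{SM24} discards. We check in Section \ref{sec:revisit} that no sufficiently small transfer is mutually beneficial here, although a larger one is.

\section{Results}

The last assertion below is the main theorem of \cite{SM24}.

\begin{theorem*}
However the adversary breaks ties, a game $G\in\mathcal G$ admits a mutually beneficial joint transfer if and only if $\phi_1/X_1\ne\phi_2/X_2$. In particular, the set of games that admit no mutually beneficial joint transfer has Lebesgue measure zero.
\end{theorem*}

\subsection{Proof of Theorem}

Put $c=p(1/X)$. Transfers change neither $c$ nor $\Phi$.

\paragraph{Step 1: Balanced games maximize the combined payoff.}
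At $a_0=X_1/X\in(0,1)$, both arguments of $p$ in \eqref{eq:W} equal $1/X$. Hence
\[
W_G(a_0)=c\,\Phi
\qquad\text{and}\qquad
W_G'(a_0)=\left(\frac{\phi_1}{X_1}-\frac{\phi_2}{X_2}\right)p'(1/X).
\]
By convexity, $a_0$ is a minimizer if and only if $W_G'(a_0)=0$. Since $p'$ never vanishes, every game satisfies
\begin{equation}\label{eq:max}
\min W_G\le c\,\Phi,\quad\text{with equality if and only if $G$ is balanced.}
\end{equation}
So in a balanced game no transfer raises the combined payoff, and none is mutually beneficial.

\paragraph{Step 2: Payoffs are continuous on the set of unbalanced games.}
Suppose that $W_G$ has two minimizers. By convexity, $W_G'=0$ on the interval between them. Formula \eqref{eq:dW} is a nondecreasing function of $a$ minus a nonincreasing one, so both are constant on that interval. By \eqref{eq:p}, $p'$ is constant on an interval only if it equals $-1/2$ there. Then $W_G'=0$ reads $\phi_1/X_1=\phi_2/X_2$.

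An unbalanced game $G$ therefore has a unique best response $a(G)$. If unbalanced games $G_k$ converge to $G$, then every limit point of $a(G_k)\in[0,1]$ minimizes $W_G$, because \eqref{eq:W} is jointly continuous in $(G,a)$. Hence $a(G_k)\to a(G)$, and each player's payoff in $G_k$ converges to that player's payoff in $G$.

\paragraph{Step 3: Equalizing the gains.}
Let $G$ be unbalanced, and write $v_i=u_i(G,0)>0$. By \eqref{eq:max} we have $v_1+v_2<c\,\Phi$, so we can fix $\varepsilon$ with
\begin{equation}\label{eq:eps}
0<\varepsilon<v_1\qquad\text{and}\qquad c\,(\Phi-\varepsilon)>v_1+v_2 .
\end{equation}
For $s\in(0,1)$, let $\tau_s$ be the transfer that leads to
\begin{equation}\label{eq:path}
\overline G_s=\bigl(\,s(\Phi-\varepsilon)+\varepsilon,\ \ (1-s)(\Phi-\varepsilon),\ \ sX,\ \ (1-s)X\,\bigr),
\end{equation}
and let $\Delta_i(s)=u_i(G,\tau_s)-v_i$ be the gain of Player $i$.

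The game $\overline G_s$ arises from a balanced game with totals $\Phi-\varepsilon$ and $X$ by adding $\varepsilon$ to Player 1's valuation. It is thus unbalanced, so $\Delta_1$ and $\Delta_2$ are continuous by Step 2. Adding valuation increases \eqref{eq:W} at every $a$, so the equality case of \eqref{eq:max} gives $\min W_{\overline G_s}\ge c\,(\Phi-\varepsilon)$. That is,
\begin{equation}\label{eq:sum}
\Delta_1(s)+\Delta_2(s)\ \ge\ c\,(\Phi-\varepsilon)-v_1-v_2\ >\ 0\qquad\text{for all } s\in(0,1).
\end{equation}

No player can win more than their own valuation. As $s\to0$, Player 1's valuation tends to $\varepsilon<v_1$, so $\Delta_1(s)<0$ for $s$ near $0$. As $s\to1$, Player 2's valuation tends to $0<v_2$, so $\Delta_2(s)<0$ for $s$ near $1$. Together with \eqref{eq:sum}, this shows that $\Delta_1-\Delta_2$ is negative near $0$ and positive near $1$. By the intermediate value theorem, $\Delta_1(s)=\Delta_2(s)$ for some $s$. By \eqref{eq:sum} the common value is positive, so $\tau_s$ is mutually beneficial.

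Finally, the balanced games form the graph of the continuous function $\phi_1=\phi_2X_1/X_2$, which has measure zero in $\mathbb R^4_{>0}$. \hfill$\square$

\medskip

The proof also measures how much can be gained in an unbalanced game. Let $\sigma=c\,\Phi-v_1-v_2$. The transfer found above gives each player a gain of at least $(\sigma-c\varepsilon)/2$, where $\varepsilon$ can be arbitrarily small. By \eqref{eq:max}, no transfer gives both a gain above $\sigma/2$. Moreover, bisection on $\Delta_1-\Delta_2$ finds a mutually beneficial transfer in finitely many steps, since it converges to a point near which both gains are positive.

The gradient argument of \cite{SM24} has a different by-product: for almost every game, the transfer can be taken arbitrarily small. This is not part of the theorem stated there, and our argument does not address it. As we now show, it fails for some unbalanced games.

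\subsection{Numerical Example Revisited}\label{sec:revisit}

For $H^1$ we have $\Phi=5$ and $c=3/4$, so $\varepsilon=1/5$ satisfies \eqref{eq:eps}. Taking $s=9/16$ in \eqref{eq:path} gives the game $(2.9,\,2.1,\,9/8,\,7/8)$. Its unique best response is $a=1$, and the payoffs rise from $(3/2,\,2)$ to $(29/18,\,21/10)$.

For $H^2$ we have $\Phi=9$, $X=5/8$ and $c=5/16$, and again $\varepsilon=1/5$ satisfies \eqref{eq:eps}. Taking $s=3/4$ gives the game $(6.8,\,2.2,\,15/32,\,5/32)$. Its best response is $a=\sqrt{102}/(\sqrt{102}+\sqrt{11})$, and the payoffs rise from $(2,\,3/5)$ to
\[
\left(\frac{102+\sqrt{1122}}{64},\ \frac{11+\sqrt{1122}}{64}\right)\approx(2.117,\ 0.695).
\]

Now consider a sufficiently small transfer in $H^2$, with resulting payoffs $u_1$ and $u_2$. By Step 2 the best response stays near $5/6$, so $\overline X_1<a<1$ and $1-a<\overline X_2$. Put $r=\overline\phi_2/\overline X_2$. The condition $W_{\overline G}'(a)=0$ reads $\overline\phi_1\overline X_1=ra^2$, which gives
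\[
u_1=\frac{ra}{2}=\frac12\sqrt{\overline\phi_1\,r\overline X_1}
\qquad\text{and}\qquad
u_2-u_1=\overline\phi_2-\frac r2 .
\]
Since $\overline\phi_1=9-\overline\phi_2$ and $r\overline X_1=5r/8-\overline\phi_2$, the inequality of arithmetic and geometric means yields
\[
8u_1\le\overline\phi_1+4r\overline X_1=9-5(u_2-u_1),
\qquad\text{that is,}\qquad 3u_1+5u_2\le 9 .
\]
The initial payoffs $(2,\,3/5)$ attain this bound, so they cannot both increase. Hence no argument confined to arbitrarily small transfers can give the exact characterization in the Theorem.

\section{Conclusion}

We reproved that mutually beneficial joint transfers exist in almost every coalitional Blotto game with two allies, and found that the exceptions are precisely the balanced games. The reason is that the players can keep their combined payoff near its maximum while continuously shifting it from one of them to the other. Consequently, whenever a joint transfer can raise the sum of their payoffs, some joint transfer raises both. Since the argument never solves the adversary's problem, it may also be useful for larger alliances, or for payoff functions under which that problem has no closed-form solution.

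\end{document}
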